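\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{A Second-Moment Proof of the Resilience of Full-Threshold Shamir Sharing to Bit-wise Noisy Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the shares of a secret travel over physical links, an eavesdropper may see a noisy copy of each of them. For Shamir's $N$-out-of-$N$ scheme in characteristic $2$, Gupta and Mahdavifar gave an exponentially small bound on the information leaked about each bit of the secret. We give a short, self-contained proof, with the same constant and base of the exponential, from Jensen's inequality and a product of second moments. The original statement needs three corrections, and we show by example that it fails without any one of them. The leakage constraint is imposed on individual share bits, which leak independently. The exponent counts the summands held by honest users. For a non-uniform bit of the secret under binary symmetric leakage, the other bits are taken to be uniform and independent of it. For binary symmetric leakage and a completely arbitrary secret, we prove instead that the leakage of the whole secret, divided by its length, decays exponentially in the number of honest users.
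\end{abstract}

\section{Introduction}
A threshold secret sharing scheme \cite{shamir,blakley} hides a secret from every small coalition of users. This guarantee presumes that the coalition learns nothing about the remaining shares. On a wireless link, or in a device exposed to side-channel attacks, every share may be partly visible.

Gupta and Mahdavifar \cite{GM} modeled this situation by attaching an independent wiretap channel \cite{wyner} to each share. Their main result \cite[Props.~7 and~11]{GM} concerns ShamirSS$(N,N)$ over $\F_{2^l}$, with $t'$ colluding users and leakage $\epsilon$ per bit. It bounds the information that the adversary's view $\bZ$ carries about the $i$th bit $S^i$ of the secret as
\begin{equation}\label{eq:GM}
I(S^i;\bZ)\le\delta^{2(\tilde N-t')},\qquad \delta=1-2h^{-1}(1-\epsilon).
\end{equation}
Here $h$ is the binary entropy function, and $\tilde N$ is the least number of share bits in the recovery equation of a bit of the secret. The bound is stated for a uniform secret and general channels (Case~1), and for a general secret and binary symmetric channels, or BSCs (Case~2). The argument in \cite{GM} removes the colluders by an algebraic reduction. It then iterates Mrs.~Gerber's Lemma \cite{WZ} in Case~1, and uses a Markov chain lemma and a separate entropy computation in Case~2.

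Our proof needs none of these steps. The conditional bias of a sum of independent bits is the product of their conditional biases. An honest bit has mean-square bias at most $\delta^2$, and a colluder's bit contributes a factor $1$. This gives Case~1. Case~2 follows because the uniform secret is the worst one. The facts about biases that we use are known from information combining (Section~\ref{sec:prior}), and we prove them in full.

Read literally, \eqref{eq:GM} is false, so we state exactly what we prove. We assume that share bits leak independently, each by at most $\epsilon$, which is how Mrs.~Gerber's Lemma is applied in \cite{GM}. We replace $\tilde N-t'$ by the number $n_i$ of summands that actually remain when the colluders are removed. In Case~2 we take the other bits of the secret to be uniform and independent of $S^i$. Under these conditions $I(S^i;\bZ)\le\delta^{2n_i}$ (Proposition~\ref{prop:main}), and none of the three changes can be omitted. For BSC leakage and a secret with any distribution, the same ingredients give $I(S;\bZ)\le l\,\delta^{2(N-t')}$ (Proposition~\ref{prop:whole}).

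Section~\ref{sec:prelim} recalls the scheme and the security metrics. Section~\ref{sec:model} fixes the leakage model and reviews earlier work. Section~\ref{sec:bounds} contains the examples and the proofs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
This section fixes notation. Entropies are in bits, and $h^{-1}$ takes values in $[0,1/2]$. We fix a basis of $\F=\F_{2^l}$ over $\F_2$. A superscript on an $\F$-valued variable denotes a coordinate in this basis.

\subsection{Shamir's Secret Sharing Scheme}
Let $\gamma_1,\dots,\gamma_N\in\F$ be distinct and nonzero. In ShamirSS$(N,t)$, the dealer picks a uniformly random polynomial $P$ of degree less than $t$ with $P(0)=S$, and user $j$ receives $U_j=P(\gamma_j)$. For $t=N$, the map $P\mapsto\bU=(U_1,\dots,U_N)$ is a bijection onto $\F^N$, and interpolation gives
\begin{equation}\label{eq:rec}
S=\sum_{j=1}^N c_jU_j,\qquad c_j=\prod_{m\ne j}\frac{\gamma_m}{\gamma_m-\gamma_j}\ne0.
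\end{equation}
Thus, given $S$, the vector $\bU$ is uniform on the solutions of \eqref{eq:rec}. If $S$ is uniform, all $Nl$ share bits are independent and uniform.

\begin{rem}
Nothing else about the scheme is used in Propositions~\ref{prop:main} and~\ref{prop:whole}. They hold for any nonzero $c_1,\dots,c_N$, and in particular for the \emph{additive scheme} $S=U_1+\dots+U_N$.
\end{rem}

\subsection{The Wiretap Channel and Security Metrics}
Consider a channel from a message to the view of an adversary. Its mutual information security $\eta_{\rm MIS}$ is the largest mutual information between the two, over all message distributions. Semantic security $\eta_{\rm SS}$ and distinguishing security $\eta_{\rm DS}$ are defined in \cite{BTV}. We use the following comparison only in Corollary~\ref{cor:metrics}.

\begin{thm}[\cite{BTV}]\label{thm:BTV}
For every such channel, $\eta_{\rm SS}\le\eta_{\rm DS}\le\sqrt{2\eta_{\rm MIS}}$.
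\end{thm}

\section{Statistical Leakage Model}\label{sec:model}
We now describe what the adversary sees, and then the work on which our argument draws.

\subsection{System Model}\label{sec:system}
There are $t'<N$ colluding users, and the others are honest. Each share bit $U_j^k$ enters its own channel, whose output is $Z_j^k$. Write $Z_j=(Z_j^1,\dots,Z_j^l)$ and $\bZ=(Z_1,\dots,Z_N)$. Fix $0\le\epsilon<1$.
\begin{itemize}
\item \textbf{Leakage.} For a colluder, $Z_j^k=U_j^k$. For an honest user, each channel has mutual information at most $\epsilon$ when its input is uniform.
\item \textbf{Independence.} The channels use randomness that is independent of the dealer's and of each other's.
\end{itemize}
The channels need not be identical or symmetric. Put $q=h^{-1}(1-\epsilon)$ and $\delta=1-2q<1$. By \emph{BSC leakage} we mean that every honest channel is BSC$(q)$.

\subsection{Related Prior Work}\label{sec:prior}
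In characteristic $2$, a few well-chosen bits from each share can expose the secret, as the repair schemes of Guruswami and Wootters \cite{GW} show. Over prime fields, resilience to leakage of bounded length was established for high thresholds by Benhamouda et al.~\cite{BDIR}; see \cite{nguyen,SW} for recent progress. That model differs from the present one.

For additive masking with noisy leakage, Ito et al.~\cite{IUH} and Masure et al.~\cite{MRS} bound the leakage of the secret by products over the shares. B\'eguinot et al.~\cite{beguinot} sharpened these bounds using Mrs.~Gerber's Lemma for groups of order $2^l$ \cite{JA}. Their hypothesis is on the total leakage of a share, which in our setting may be as large as $l\epsilon$.

The closest earlier arguments come from information combining. Jiang et al.~\cite{JAKS} analyze parity checks through the moments of the conditional bias, or soft bit. Boczkowski \cite{bocz} uses the series \eqref{eq:series} below, and his Lemma~III.2 is our inequality \eqref{eq:jensen} for symmetric channels. By following all even moments through a parity check, he obtains a bound \cite[Lemma~II.3]{bocz} that includes \eqref{eq:product} for identical symmetric channels. We pass to the second moment at once. This comparison of mutual information with $\chi^2$-information is also used by Abbe and Boix \cite{AB}. Our reduction of Case~2 is the textbook argument that uniform inputs are optimal for symmetric channels \cite{CT}, and the chain-rule step in Proposition~\ref{prop:whole} follows Wyner and Ziv \cite{WZ}. We claim none of these devices as new. Our contribution is the short route they give to the result of \cite{GM}, together with its corrected statement.

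\section{Bounds on Security}\label{sec:bounds}
We first settle the form of the statement and then prove it. The proof, in Section~\ref{sec:analysis}, uses only the definition of $n_i$ from the first subsection.

\subsection{The Extreme-Threshold Scenario}\label{sec:extreme}
The $i$th coordinate of \eqref{eq:rec} is a parity equation
\begin{equation}\label{eq:parity}
S^i=\bigoplus_{(j,k)\in T_i}U_j^k
\end{equation}
for some set $T_i$ of positions, and $\tilde N=\min_i|T_i|$. Define
\[
n_i=\bigl|\{(j,k)\in T_i:\text{ user $j$ is honest}\}\bigr|.
\]

\begin{rem}\label{rem:count}
Since $c_j\ne0$, the linear form $u\mapsto(c_ju)^i$ is nonzero, so every user appears in $T_i$. Hence $n_i\ge N-t'$ and $\tilde N\ge N$. The linear growth of $\tilde N$ assumed in \cite[Cors.~8 and~12]{GM} is therefore automatic. Moreover, $n_i\ge\tilde N-t'$ if no colluder holds more than one summand of \eqref{eq:parity}. This covers both $t'=0$ and the additive scheme, and in these cases $\delta^{2n_i}$ is at most the bound in \eqref{eq:GM}.
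\end{rem}

One small scheme shows why \eqref{eq:GM} needs our three changes. Take $\F_4$ with basis $(1,\omega)$, where $\omega^2=\omega+1$. Let $N=2$, $\gamma_1=\omega^2$ and $\gamma_2=\omega$, so that $S=\omega U_1+\omega^2U_2$. Writing $U_j=a_j+b_j\omega$, we find
\[
S^1=b_1\oplus a_2\oplus b_2,\qquad S^2=a_1\oplus b_1\oplus a_2,
\]
so $\tilde N=3$.
\begin{itemize}
\item \textbf{An average leakage constraint is not enough.} The model in \cite{GM} asks only that $I(U_j;\bZ)/l\le\epsilon$. Let $S$ be uniform, $Z_1=b_1$ and $Z_2=a_2\oplus b_2$. The constraint holds with $\epsilon=1/2$, yet $I(S^1;\bZ)=1$. This is the type of attack found in \cite{GW}.
\item \textbf{A colluder can remove several summands.} Let $S$ be uniform, let user~2 collude, and take BSC leakage with $q=1/4$, so $\delta=1/2$. The adversary sees $S^1$ through a BSC$(1/4)$. Thus $I(S^1;\bZ)\ge1-h(1/4)>0.18$, whereas \eqref{eq:GM} gives $1/16$.
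\item \textbf{The other bits of the secret matter.} Keep $q=1/4$, let nobody collude, and let $S$ be uniform on $\{0,1\}$. Then $S^2=0$, so $S^1=S^1\oplus S^2=a_1\oplus b_2$. Adding the noisy copies of these two bits shows $S^1$ through a BSC$(3/8)$. Thus $I(S^1;\bZ)\ge1-h(3/8)>0.04$, whereas \eqref{eq:GM} gives $1/64$.
\end{itemize}

\subsection{Security Analysis}\label{sec:analysis}
The \emph{bias} of a bit $A$ given an observation $Y$ is $M=\E[(-1)^A\mid Y]$. Since $\Pr(A=1\mid Y)=(1-M)/2$,
\begin{equation}\label{eq:ent}
1-H(A|Y)=\E\,\phi(M^2),\quad \phi(x):=1-h\Bigl(\frac{1-\sqrt x}{2}\Bigr).
\end{equation}
By the definition of $\delta$, we have $\phi(\delta^2)=\epsilon$.

\begin{lem}\label{lem:phi}
On $[0,1]$, the function $\phi$ is convex and strictly increasing, and $\phi(xy)\le x\,\phi(y)$. In particular, $\phi(x)\le x$.
\end{lem}
\begin{proof}
Expanding the logarithms in
\[
2\ln2\cdot\phi(m^2)=(1+m)\ln(1+m)+(1-m)\ln(1-m)
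\]
gives a series with positive coefficients,
\begin{equation}\label{eq:series}
\phi(x)=\frac1{2\ln2}\sum_{r\ge1}\frac{x^r}{r(2r-1)}.
\end{equation}
So $\phi$ is convex and strictly increasing. The two inequalities follow from convexity, since $\phi(0)=0$ and $\phi(1)=1$.
\end{proof}

\begin{prop}[Main bound]\label{prop:main}
Consider ShamirSS$(N,N)$ over $\F_{2^l}$ in the model of Section~\ref{sec:system}. Suppose that
\begin{itemize}
\item \textbf{Case 1.} the secret $S$ is uniform; or
\item \textbf{Case 2.} the leakage is BSC leakage, $S^i$ has any distribution, and the vector of the other $l-1$ bits of $S$ is uniform and independent of $S^i$.
\end{itemize}
Then
\[
I(S^i;\bZ)\le\delta^{2n_i}\le\delta^{2(N-t')}.
\]
\end{prop}
\begin{proof}
\emph{Case 1.} Let $M_{jk}$ be the bias of $U_j^k$ given $Z_j^k$. For a colluder, $M_{jk}^2=1$. For an honest user, Jensen's inequality and \eqref{eq:ent} give $\phi(\E M_{jk}^2)\le I(U_j^k;Z_j^k)\le\phi(\delta^2)$, so
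\begin{equation}\label{eq:jensen}
\E M_{jk}^2\le\delta^2.
\end{equation}
The pairs $(U_j^k,Z_j^k)$ are independent. By \eqref{eq:parity}, the bias of $S^i$ given $\bZ$ is therefore $\prod_{T_i}M_{jk}$, a product of independent factors. As $\phi(x)\le x$,
\begin{equation}\label{eq:product}
I(S^i;\bZ)=\E\,\phi\Bigl(\prod_{T_i}M_{jk}^2\Bigr)\le\prod_{T_i}\E M_{jk}^2\le\delta^{2n_i}.
\end{equation}

\emph{Case 2.} Here $\bZ\in\F^N$ is $\bU$ plus independent noise, which is zero at the colluders. Given $S^i=0$ or $S^i=1$, the vector $\bU$ is uniform on one of the two cosets defined by \eqref{eq:parity}. The two conditional laws of $\bZ$ are thus translates of each other, so $H(\bZ|S^i)$ does not depend on the law of $S^i$. Also $H(\bZ)\le Nl$, with equality when $S^i$ is uniform. Hence $I(S^i;\bZ)=H(\bZ)-H(\bZ|S^i)$ is largest for a uniform secret, where Case~1 applies.
\end{proof}

\begin{rem}
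For a uniform secret and BSC leakage, \eqref{eq:product} and \eqref{eq:series} give $I(S^i;\bZ)=\phi(\delta^{2n_i})\ge\delta^{2n_i}/(2\ln2)$. The bound is thus tight up to a factor $2\ln2<1.39$.

The two estimates in the proof are themselves consequences of the result. Consider the additive scheme with $l=1$ and $t'=0$. For $N=1$ and a BSC, the result says that $\phi(\delta^2)\le\delta^2$. For $N$ copies of a channel with bias $M$, it implies $(\E M^2)^N\le 2\ln2\cdot\delta^{2N}$, which yields \eqref{eq:jensen} as $N\to\infty$.
\end{rem}

\begin{rem}
Suppose $S$ is uniform and each share passes as a whole through an arbitrary channel, independently across users. The proof of Case~1 applies to the $N$ independent pairs $((c_jU_j)^i,Z_j)$. It gives $I(S^i;\bZ)\le\delta^{2(N-t')}$ whenever $I((c_jU_j)^i;Z_j)\le\epsilon$ for every honest $j$.
\end{rem}

\subsection{Secrets with Arbitrary Distribution}
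The third example in Section~\ref{sec:extreme} rules out the bound $\delta^{2n_i}$ for unrestricted secrets. The following statement takes its place, and it protects all bits of the secret at once.

\begin{prop}\label{prop:whole}
Consider ShamirSS$(N,N)$ over $\F_{2^l}$ in the model of Section~\ref{sec:system}. If $S$ is uniform, or if $S$ is arbitrary and the leakage is BSC leakage, then
\[
I(S;\bZ)\le l\,\delta^{2(N-t')}.
\]
\end{prop}
\begin{proof}
Under BSC leakage the laws of $\bZ$ given $S=s$ are translates of each other, so the uniform secret is the worst one, as in Case~2 above. We may therefore take $S$ uniform. Put
\[
X_m=\sum_{j\le m}c_jU_j,\qquad D_m=l-H(X_m|Z_1,\dots,Z_m).
\]
Then $D_0=l$ and $D_N=I(S;\bZ)$.

Fix $m\ge1$, and let $A=X_{m-1}/c_m$ and $Y=(Z_1,\dots,Z_{m-1})$. Multiplication by $c_m$ is a bijection, so
\[
D_{m-1}=l-H(A|Y),\quad D_m=l-H(A+U_m|Y,Z_m).
\]
Let $L_k$ be the bias of $A^k$ given $(A^{<k},Y)$, where $A^{<k}$ denotes the first $k-1$ coordinates. The chain rule and \eqref{eq:ent} give $D_{m-1}=\sum_k\E\,\phi(L_k^2)$.

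The pair $(A,Y)$ and the $l$ pairs $(U_m^k,Z_m^k)$ are mutually independent. So $L_k$ and $M_{mk}$ are independent, and their product is the bias of $A^k\oplus U_m^k$ given $(A^{<k},U_m^{<k},Y,Z_m)$. By the chain rule, the fact that conditioning reduces entropy, and Lemma~\ref{lem:phi},
\begin{align*}
D_m&\le\sum_k\bigl(1-H(A^k\oplus U_m^k\mid A^{<k},U_m^{<k},Y,Z_m)\bigr)\\
&=\sum_k\E\,\phi(M_{mk}^2L_k^2)\le\sum_k\E M_{mk}^2\cdot\E\,\phi(L_k^2).
\end{align*}
Thus $D_m\le D_{m-1}$ for a colluder and, by \eqref{eq:jensen}, $D_m\le\delta^2D_{m-1}$ for each of the $N-t'$ honest users.
\end{proof}

For the additive scheme with a uniform secret and BSC leakage, the $l$ coordinates are independent instances, and $I(S;\bZ)=l\,\phi(\delta^{2(N-t')})$. For that scheme, Proposition~\ref{prop:whole} is also tight up to the factor $2\ln2$.

\begin{cor}\label{cor:metrics}
Under BSC leakage, ShamirSS$(N,N)$ over $\F_{2^l}$ satisfies
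\[
\eta_{\rm MIS}\le l\,\delta^{2(N-t')},\qquad \eta_{\rm SS}\le\eta_{\rm DS}\le\sqrt{2l}\,\delta^{N-t'}.
\]
If the message is the single bit $S^i$, padded with fresh uniform bits, then $\eta_{\rm MIS}\le\delta^{2n_i}$ and $\eta_{\rm SS}\le\eta_{\rm DS}\le\sqrt2\,\delta^{n_i}$.
\end{cor}
\begin{proof}
Proposition~\ref{prop:whole} and Case~2 of Proposition~\ref{prop:main} hold for every distribution of the respective message. Now apply Theorem~\ref{thm:BTV}.
\end{proof}

\section{Conclusion}\label{sec:conc}
For ShamirSS$(N,N)$ in characteristic $2$ with independently leaking share bits, the corrected bound of Gupta and Mahdavifar reduces to a product of mean-square biases. Collusion needs no separate treatment, and the BSC case follows from the uniform case by translation. One further use of the chain rule gives a bound for the whole secret, which under BSC leakage holds for every distribution.

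Two questions are not addressed here. For thresholds $t<N$ the shares are dependent, and the product formula behind \eqref{eq:product} is no longer available. Also, Proposition~\ref{prop:whole} gains one factor $\delta^2$ per honest user, whereas Proposition~\ref{prop:main} gains one per honest summand. It would be useful to know how far a good choice of evaluation points can close this gap for the whole secret.

\end{document}
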